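\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\searn}{\textsc{Searn}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\cmax}{c_{\mathrm{max}}}
\newcommand{\lavg}{\ell_{\mathrm{avg}}}
\newcommand{\lCS}{\ell^{\mathrm{CS}}}
\newcommand{\hlast}{h_{\mathrm{last}}}

\title{A Short Proof of the Guarantee for\\ Search-based Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the loss bound of Daum\'e, Langford and Marcu
for \searn, with the original constants and no added assumptions.
Earlier analyses study a random mixture of two policies, either by
expanding its loss in binomial probabilities or by tracking how its
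state distribution drifts. We instead fix the set of steps at which one
policy replaces the other, and bound the effect by a charge for each
step and for each pair of steps. The average of one two-sided
inequality then controls both the training iterations and the final
removal of the initial policy. The only tool is linearity of
expectation.
\end{abstract}

\section{Introduction}

In structured prediction, an output such as a label sequence or a parse
tree is assembled from many decisions, and the loss is charged to the
finished output. The \searn\ algorithm of Daum\'e, Langford and Marcu
\cite{searn} reduces this problem to classification. It starts from a
policy that can see the true labels, repeatedly mixes in a small amount
of a newly trained classifier, and finally discards what is left of the
starting policy. The main theorem of \cite{searn} bounds the loss of
the result by the loss of the starting policy, plus a multiple of the
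average classification loss, plus a small remainder.

Our aim is to prove this theorem with as little as possible. Suppose
one policy takes over from another at a fixed set of steps. Charge each
of these steps the classification regret incurred there, and charge
each \emph{pair} of them the largest possible loss. The charges always
cover the damage. Under mixing with weight $\beta$, a step is charged
with probability $\beta$ and a pair with probability $\beta^2$, so the
expected charge can be read off directly. The complete proof is in
Section~\ref{sec:analysis} and uses no outside results.

The sections are as follows:
\begin{enumerate}
\item Introduction.
\item Core Definitions.
\item The \searn\ Algorithm.
\item Theoretical Analysis.
\item Comparison to Alternative Techniques.
\item Discussion and Conclusions.
\end{enumerate}

\section{Core Definitions}

This section and the next restate the setting of \cite{searn}.

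\begin{definition}
A \emph{structured prediction problem} is a distribution $\cD$ over
pairs $(x,\vec c)$. Here $x$ is an input, and $\vec c$ assigns a cost
$c_y\ge0$ to each output $y$. An output is a sequence of at most $T$
decisions, each chosen from a finite set of actions.
\end{definition}

A \emph{state} consists of $x$ and the decisions made so far. The
available actions, and whether the output is complete, may depend on
the state. A \emph{policy} $h$ chooses an action $h(s)$ in state $s$.
It may use fresh randomness at each call, and it may consult $\vec c$,
as the initial policy does. Running $h$ from the empty sequence gives
an output $y$, and the \emph{loss} of $h$ is $L(\cD,h)=\Ep\,c_y$, which
we shorten to $L(h)$. Let
\[
\cmax=\Ep_{(x,\vec c)\sim\cD}\max_y c_y .
\]
Every way of producing outputs has expected cost in $[0,\cmax]$. We
take $\cmax$ to be finite, since otherwise there is nothing to prove.

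\begin{definition}[Interpolation]
For policies $g,h$ and $p\in[0,1]$, the policy $pg+(1-p)h$ tosses an
independent coin at each step. It calls $g$ with probability $p$ and
calls $h$ otherwise.
\end{definition}

\section{The \searn\ Algorithm}

\subsection{Cost-sensitive Examples}

Let $Q_h(s,a)$ be the expected final cost of taking action $a$ in state
$s$ and following $h$ afterwards. This depends on $\vec c$, which we
leave implicit. Given a current policy $h$, \searn\ runs $h$ on a draw
from $\cD$ and turns each state $s$ along the way into a classification
example. The cost of action $a$ in that example is its \emph{regret},
$Q_h(s,a)-\min_{a'}Q_h(s,a')$. We write $\lCS_h(g)$ for the expected
cost of a policy $g$ on a random example of this kind.

Let $s_t$ be the state in which the run of $h$ makes its $t$th
decision. The expected regret of $g$ at that step is
\begin{equation}\label{eq:regret}
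r_t=\Ep\Big[Q_h\big(s_t,g(s_t)\big)-\min_a Q_h(s_t,a)\Big]\ge0 .
\end{equation}
Here and below, a run that has ended before step $t$ contributes zero.
Since $\lCS_h(g)$ is an average over at most $T$ examples per run,
\begin{equation}\label{eq:average}
r_1+\dots+r_T\le T\,\lCS_h(g).
\end{equation}
This is an equality if all runs have length $T$. If lengths vary, it
holds whether the examples are averaged within each run or pooled
across runs, because regrets are nonnegative.

\subsection{Algorithm}

\searn\ starts from an initial policy $h_1=\pi$. In iteration
$i=1,\dots,I$, it trains a classifier $h_i'$ on the examples generated
by $h_i$ and sets
\begin{equation}\label{eq:update}
h_{i+1}=\beta h_i'+(1-\beta)h_i .
\end{equation}
It returns the policy $\hlast$ obtained by deleting $\pi$ from the
final mixture and renormalizing. In other words,
\begin{equation}\label{eq:last}
h_{I+1}=\epsilon\,\pi+(1-\epsilon)\,\hlast,
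\qquad \epsilon=(1-\beta)^I .
\end{equation}

\section{Theoretical Analysis}\label{sec:analysis}

Write $\lavg=\frac1I\sum_{i=1}^I\lCS_{h_i}(h_i')$ for the average
classification loss.

\begin{theorem}[Daum\'e, Langford and Marcu \cite{searn}]\label{thm:main}
Run \searn\ with $\beta=1/T^3$ for $I=2T^3\ln T$ iterations. For every
problem $\cD$, every initial policy $\pi$ and every sequence of learned
classifiers,
\[
L(\cD,\hlast)\le L(\cD,\pi)+2T\lavg\ln T+(1+\ln T)\,\cmax/T .
\]
\end{theorem}

We assume $T\ge2$; at $T=1$ the last term alone is $\cmax$. Like
\cite{searn}, we first treat $2T^3\ln T$ as an integer. A remark after
the proof shows that the bound is unchanged if it is rounded in either
direction.

Eq~\eqref{eq:update} and Eq~\eqref{eq:last} are both interpolations, so
one lemma handles both.

\begin{lemma}[Interpolation]\label{lem:interp}
For all policies $g,h$ and all $p\in[0,1]$,
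\[
-Tp\,\cmax\;\le\;L\big(pg+(1-p)h\big)-L(h)\;\le\;
Tp\,\lCS_h(g)+\binom T2p^2\cmax .
\]
\end{lemma}

\begin{proof}
For a fixed set $S\subseteq\{1,\dots,T\}$, let $\Delta(S)$ be the
expected cost of using $g$ at the steps in $S$ and $h$ at all other
steps, minus $L(h)$. Then $\Delta(\emptyset)=0$ and
$|\Delta(S)|\le\cmax$. If $S=\{t\}$, then $h$ acts both before and
after step $t$, so by Eq~\eqref{eq:regret},
\[
\Delta(\{t\})=\Ep\big[Q_h(s_t,g(s_t))-Q_h(s_t,h(s_t))\big]\le r_t .
\]
Hence, for every $S$,
\begin{equation}\label{eq:charge}
-|S|\,\cmax\;\le\;\Delta(S)\;\le\;\sum_{t\in S}r_t+\binom{|S|}2\cmax ,
\end{equation}
because the left side is at most $-\cmax$ once $S$ contains a step, and
the right side is at least $\cmax$ once $S$ contains a pair.

Now toss all $T$ coins of $pg+(1-p)h$ before the run, and let $S$ be
the set of steps assigned to $g$. Then
$\Ep\,\Delta(S)=L(pg+(1-p)h)-L(h)$. Each step lies in $S$ with
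probability $p$, and each pair with probability $p^2$. Taking
expectations in Eq~\eqref{eq:charge} and applying
Eq~\eqref{eq:average} gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound in the lemma, applied to Eq~\eqref{eq:last}, gives
$L(\hlast)\le L(h_{I+1})+T\epsilon\,\cmax$. Adding the upper bound for
each of the $I$ updates in Eq~\eqref{eq:update} gives
\begin{equation}\label{eq:general}
L(\hlast)-L(\pi)\;\le\;
I\beta T\,\lavg+I\beta^2\binom T2\cmax+T(1-\beta)^I\cmax .
\end{equation}
Since $I\beta=2\ln T$ and $(1-\beta)^I\le e^{-I\beta}=1/T^2$, the right
side is at most
\begin{equation}\label{eq:final}
2T\lavg\ln T+\Big(\frac{\ln T}{T}-\frac{\ln T}{T^2}\Big)\cmax
+\frac{\cmax}{T}.
\end{equation}
Dropping the negative term proves the theorem.
\end{proof}

\paragraph{Rounding.}
The dropped term has size $\cmax\ln T/T^2\ge\frac54\cmax/T^3$, which
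pays for rounding $I$. If $I$ is rounded down, only the last
coefficient in Eq~\eqref{eq:general} grows, and it is at most
$\frac1{T(1-\beta)}\le\frac1T+\frac1{T^3}$. If $I$ is rounded up, we
may assume $T\lavg\le\cmax$, since otherwise the bound in the theorem
is at least $\cmax$. Only the first two coefficients grow, adding at
most $\lavg/T^2+\cmax/(2T^4)\le\frac54\cmax/T^3$.

\section{Comparison to Alternative Techniques}

We know of two earlier ways to bound the effect of an interpolation.
Both descend from the analysis of conservative policy iteration by
Kakade and Langford \cite{cpi}.

\subsection{Binomial Expansions}

The closest argument is the original one \cite[Section~4]{searn}. It
conditions on whether the new classifier is called zero times, once, or
more often. It writes out the three binomial probabilities, regroups
the terms, and expands the last probability as an alternating sum. It
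then truncates that sum using the hypothesis $\beta<1/T$. A second
lemma sums over the iterations and removes $\pi$.\footnote{In the arXiv
version of \cite{searn}, $1-(1-\beta)^T-T\beta(1-\beta)^{T-1}$ is
equated with $\sum_{k=2}^T(-\beta)^k\binom Tk$. At $T=3$ these are
$3\beta^2-2\beta^3$ and $3\beta^2-\beta^3$. The slip is harmless, as
the sum is an upper bound.} Ross and Bagnell \cite{smile} also group
runs by the number of calls, and carry the expansion to higher order.

Several ideas in our proof come from \cite{searn}: one call costs a
regret, several calls cost at most $\cmax$, the increments add up over
iterations, and the removal of $\pi$ is paid for by a union bound. The
simplification is to combine the cases into Eq~\eqref{eq:charge}
\emph{before} averaging. Its outer expressions are sums over steps and
pairs, so the distribution of $|S|$ is never needed. This eliminates
the binomial probabilities, the regrouping, the alternating sum and the
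hypothesis on $\beta$, which together make up the whole calculation in
the original lemma. Proving an inequality pointwise and then averaging
it is the classical method of indicators, familiar from the Bonferroni
inequalities \cite{bonferroni}; we claim only its use here.

\subsection{Performance Differences and Coupling}

The other route starts from the performance difference identity of
\cite{cpi}. By telescoping over the steps of a run, this identity
expresses the change in loss as a sum of one-step advantages in the
states visited by the \emph{new} policy. The classifier was evaluated
in the states visited by the \emph{old} policy, so a coupling or total
variation estimate is then needed to pass between the two
distributions. Schulman et al.\ \cite{trpo} give such a coupling
argument, and finite-horizon forms of both ingredients appear in Ross,
Gordon and Bagnell \cite{dagger}.

Our proof needs neither ingredient. There is no telescoping within a
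run, and the only states we examine are those visited by $h$, where the
regret is defined.

\subsection{No-regret Reductions}

\textsc{DAgger} \cite{dagger} and \textsc{AggreVaTe} \cite{aggrevate}
have short analyses through online learning. They are different
algorithms, and their bounds involve an imitation loss or the
cost-to-go of the expert. Theorem~\ref{thm:main} concerns the
cost-to-go of the current policy and the particular mixture $\hlast$,
so those results are not proofs of it.

\section{Discussion and Conclusions}

To summarize:
\begin{itemize}
\item The \searn\ guarantee follows, with its original constants, by
averaging the single inequality in Eq~\eqref{eq:charge}.
\item The proof covers randomized classifiers, outputs of variable
length, and either rounding of the number of iterations.
\end{itemize}

Lemma~\ref{lem:interp} holds for every mixing weight, so it also
applies when the weights $\beta_i\in(0,1]$ are chosen by line search,
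as they are in practice in \cite{searn}. The same summation gives
\[
L(\hlast)\le L(\pi)+T\sum_{i=1}^I\beta_i\,\lCS_{h_i}(h_i')
+\bigg(\binom T2\sum_{i=1}^I\beta_i^2+T\prod_{i=1}^I(1-\beta_i)\bigg)\cmax .
\]

Charging $\cmax$ to every pair looks wasteful, but the coefficient
$\binom T2$ in the lemma cannot be reduced. Take $T$ binary decisions,
with cost $1$ if at least two of them equal $1$ and cost $0$ otherwise.
Let $h$ always choose $0$ and let $g$ always choose $1$. Then
$L(h)=\lCS_h(g)=0$, while the interpolated policy has loss
$\binom T2p^2+O(p^3)$ as $p\to0$. This example concerns a single
interpolation, and we make no claim that the accumulated bound in
Theorem~\ref{thm:main} is tight.

\end{document}
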